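\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sk}{\mathsf{k}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\TV}{\mathrm{TV}}

\title{Narrow Transformers as In-Context Samplers:\\
From Logarithmic-Depth Simulation to Population Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer with frozen weights can run a sampling algorithm on the examples in its prompt. Adibi, Jafari, Ghavamzadeh and Daneshmand established this for a $K$-step forward--backward particle recursion modeled on estimation-free sampling. Their network has token width of order $Kd$, a depth that grows with both $K$ and the accuracy, and weights tied to one context length. We simulate the same recursion to accuracy $\delta$ with token width $5d+6$ and one set of weights for all context lengths. For a fixed potential, radius and time horizon, the depth is $O(\min\{K,\log(1/\delta)\})$ and the number of parameters is polynomial in $d$ and $\log(1/\delta)$, however many steps are simulated.

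We then obtain the three properties that the earlier theorem leaves out. The backward phase can follow the exact inverse of gradient descent. The interaction energy of the hidden states is U-shaped across layers. Finally, for the Coulomb potential and any compactly supported H\"older density, the generated sample approaches the population law in total variation. With $N$ examples the error is $O(N^{-c})$ in the plane and $O(e^{-c\sqrt{\log N}})$ in higher dimensions.
\end{abstract}

\section{Introduction}

In-context learning~\cite{brown} lets one trained model solve many problems, each described by a prompt. Its theory began with prediction: given labeled examples, a forward pass can fit a function and evaluate it at a query~\cite{garg,oswald}. Adibi et al.~\cite{adibi} carried this view over to generation, where the task is
\[
\underbrace{x_1,\dots,x_N\sim P,\quad\text{noise }z}_{\text{prompt}}
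\quad\longmapsto\quad
\underbrace{\text{a new draw from }P}_{\text{output}} .
\]
After a warm-up on closed-form diffusion, their main result (Theorem~2 there) treats a variant of estimation-free sampling (EFS)~\cite{efs}. The examples take $K$ gradient steps on an interaction energy, and a reference point is then carried back along their trajectory. They prove that some finite transformer approximates the final point.

That transformer keeps the whole trajectory in its tokens and spends one block on every quadrature node of every step. It therefore becomes wider and deeper as the time step is refined. The theorem also makes no claim about exact inversion, the energy of the hidden states, or the population law. This leads to our question:
\begin{center}
\emph{How small can such a transformer be, and does it sample from $P$?}
\end{center}

\subsection*{Contributions}

\emph{Simulation at a size independent of the number of steps.} Theorem~\ref{thm:main} simulates the recursion of~\cite{adibi}, under the same assumptions, with token width $5d+6$. The depth is at most $6K$ at every accuracy. At a fixed time horizon it is also $O(\log(1/\delta))$ for every $K$.

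\emph{Exact inversion.} Theorem~\ref{thm:inverse} replaces the reverse Euler step by the true inverse of the gradient step. It approximates the sampling map and its Jacobian at depth $O(\log^2(1/\delta))$.

\emph{Hidden-state geometry and population recovery.} Theorem~\ref{thm:energy} shows that these transformers have a U-shaped energy profile. Theorem~\ref{thm:population} shows, for the Coulomb potential, that the middle layer holds a nearly uniform cloud and that the output is close to $P$ in total variation, conditionally on the examples.

\paragraph{Connections to prior work.}
The closest work is~\cite{adibi}. From it we take the Laplace representation of the force, the use of an auxiliary token to undo the softmax normalization, and ReLU routing by token type. General universality theorems~\cite{furuya} already give approximation at fixed width for all context lengths, but with no bound on depth. Appendix~\ref{app:related} discusses other work and the origins of our tools.

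\section{Preliminaries}

\subsection{Estimation-free sampling}

Fix $s>-2$ and $\epsilon>0$, and put $a=s/2+1$. The pair potential $W$ is the radial function determined, up to a constant, by
\[
\nabla W(r)=r-\kappa(r\cdot r)\,r,\qquad \kappa(v)=(v+\epsilon)^{-a}.
\]
For a cloud $X=(x_1,\dots,x_N)$ in $\R^d$ with $N\ge2$, define
\[
E(X)=\frac1{N(N-1)}\sum_{i\ne j}W(x_i-x_j),\qquad
F(y;X)=\frac1N\sum_{i=1}^N\nabla W(y-x_i).
\]
The forward phase takes $K$ steps of size $\eta>0$:
\begin{equation}\label{eq:forward}
x_i^{(j+1)}=x_i^{(j)}-\eta F\bigl(x_i^{(j)};X^{(j)}\bigr).
\end{equation}
This is gradient descent on $E$ with learning rate $\gamma=\eta(N-1)/2$, the parameter used in~\cite{adibi}. Starting from a reference point $z^{(K)}$, the backward phase produces $z^{(0)}$ by one of two rules:
\begin{align}
z^{(j-1)}&=z^{(j)}+\eta F\bigl(z^{(j)};X^{(j)}\bigr),\label{eq:explicit}\\
z^{(j-1)}&=z^{(j)}+\eta F\bigl(z^{(j-1)};X^{(j-1)}\bigr).\label{eq:inverse}
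\end{align}
Rule~\eqref{eq:explicit} is the one studied in~\cite{adibi}. Rule~\eqref{eq:inverse} is implicit and undoes~\eqref{eq:forward} exactly, which is the principle behind EFS~\cite{efs}.

Fix $R\ge1$. An input $(X^{(0)},z^{(K)})$ is \emph{admissible} if all its iterates have norm at most $R$. This is the compactness assumption of~\cite{adibi}. For a tolerance $\delta\in(0,1)$, our bounds use the horizon $T=K\eta$ and
\[
L=1+2(2/\epsilon)^a,\qquad
\varrho=\frac{\min\{1,\sqrt\epsilon\}}{80},\qquad
\Lambda=\frac{8RL}{\varrho},\qquad
Q=TL+\log\frac\Lambda\delta .
\]
The proof of Lemma~\ref{lem:kernel} gives $\|\nabla^2W\|\le L$, so~\eqref{eq:inverse} has a unique solution when $\eta L<1$. For a tuple of vectors, $\|\cdot\|$ denotes the largest Euclidean norm of an entry.

\subsection{Embedding encoding}

The prompt has $N$ data tokens and one state token, each of width $p=5d+6$:
\[
[\,y\mid m\mid w\mid \bar y\mid u\mid \sr\mid\bar\sr\mid A\mid\chi\mid\xi\mid\zeta\,].
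\]
The first five registers lie in $\R^d$ and the others are scalars. Data token $i$ starts with $y=x_i$ and $(\chi,\xi,\zeta)=(1,0,0)$. The state token starts with the reference point in $y$ and $(\chi,\xi,\zeta)=(0,1,\log N)$. Everything else starts at zero. The output $\widehat z$ is the final $y$-register of the state token. If $N$ is fixed, the feature $\zeta=\xi\log N$ can be absorbed into the weights.

\subsection{Transformer}

The architecture is that of~\cite{adibi}. A block is a residual layer of full softmax self-attention, followed by a residual two-layer ReLU network applied to each token. Every head has linear query, key and value maps, with values in $\R^p$, and the outputs of the heads are added. There is no layer normalization, and arithmetic is exact.

\section{Simulation of Estimation-Free Sampling with Narrow Transformers}

In this section $C$ is an absolute constant.

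\begin{theorem}[Simulation in logarithmic depth]\label{thm:main}
For all $d,K,\eta,s,\epsilon,R,\delta$ there is a transformer with token width $p=5d+6$, feedforward width $4p$, at most $2d+CQ\log(\Lambda Q)$ heads per block, and depth at most
\[
\min\bigl\{\,6K,\ C(1+T\Lambda)Q\,\bigr\},
\]
with the following property. For every $N\ge2$ and every admissible input of the recursion \eqref{eq:forward}, \eqref{eq:explicit},
\[
|\widehat z-z^{(0)}|\le\delta .
\]
The weights depend neither on $N$ nor on the input.
\end{theorem}

The first depth bound does not involve the accuracy. The second involves the number of steps only through the horizon, so refining the time step costs no additional layers, heads or coordinates.

The proof has three ingredients. First, the state token absorbs almost all attention. The heads then return unnormalized Gaussian sums, which can be added within one layer. Second, a small momentum term makes the forward phase reversible, so the trajectory can be recomputed when it is needed. Third, the iterates of a near-identity analytic map are almost polynomial in the step index. A long run of steps can thus be replaced by a linear combination of its first $O(Q)$ iterates. This also works for negative indices, which leads to the next result.

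\begin{theorem}[Simulation of the exact inverse]\label{thm:inverse}
Suppose $\eta L\le1/4$. There is a transformer with the widths and head bound of Theorem~\ref{thm:main}, and depth at most $C(1+T\Lambda)Q^2$, such that for every $N\ge2$ and every admissible input of the recursion \eqref{eq:forward}, \eqref{eq:inverse},
\[
|\widehat z-z^{(0)}|\le\delta,\qquad
\left\|\frac{\partial\widehat z}{\partial z^{(K)}}-\frac{\partial z^{(0)}}{\partial z^{(K)}}\right\|\le\delta .
\]
\end{theorem}

\begin{remark}[Relation to Adibi et al.~\cite{adibi}]
The table compares the two constructions as $\delta\to0$ with $s,\epsilon,R,T$ fixed. Here $H_\delta$ is the length of a Riemann sum that is not estimated in~\cite{adibi}.
\begin{center}
\begin{tabular}{lll}
\toprule
 & Theorem 2 of \cite{adibi} & Theorem~\ref{thm:main}\\
\midrule
Token width & $(K+4)d+K+6$ & $5d+6$\\
Depth & $2K(H_\delta+1)+1$ & $\min\{6K,\,O(\log\frac1\delta)\}$\\
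Heads per block & $1$ & $O(d+\log\frac1\delta\,\log\log\frac1\delta)$\\
Feedforward width & finite, not estimated & $20d+24$\\
Context length & one fixed $N$ & every $N$\\
\bottomrule
\end{tabular}
\end{center}
No head in our construction reads a register written by a head of the same block. The heads can therefore be placed in consecutive blocks. This gives a single-head transformer with the same widths and depth $O(d\log\frac1\delta+\log^2\frac1\delta\,\log\log\frac1\delta)$, still independent of $K$ and $N$.
\end{remark}

\section{Physics of the Constructed Sampler}

\subsection{Geometry: A U-shaped energy across layers}

In several pretrained language models, the energy of the hidden states falls and then rises with depth~\cite{adibi}. Our transformers have this profile. Since $W$ is radial, $E$ is also defined for clouds in $\R^p$.

\begin{theorem}[Energy of the hidden states]\label{thm:energy}
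The transformers of Theorems~\ref{thm:main} and~\ref{thm:inverse} can be chosen together with steps $0=j_0<\dots<j_S=K$ and layers $0=l_0<\dots<l_{2S}$, where $\eta(j_{i+1}-j_i)\le\max\{\eta,1/\Lambda\}$ and $l_{2S}$ is the last layer, so that the following holds. For every admissible input, at both layers $l_i$ and $l_{2S-i}$,
\begin{enumerate}
\item[(i)] the $y$-registers of the data tokens are within $\delta$ of $X^{(j_i)}$;
\item[(ii)] the energy of their full hidden vectors is within $\delta$ of $E(X^{(j_i)})$.
\end{enumerate}
If $\eta L\le1$, then $E(X^{(j+1)})<E(X^{(j)})$ unless $X^{(j)}$ is stationary.
\end{theorem}

For $\eta L\le1$, and up to the error $\delta$, the energy along these layers therefore descends until layer $l_S$ and then retraces its path.

\subsection{Statistics: Recovery of the population distribution}

Fix $d\ge2$, $\alpha\in(0,1]$ and $M\ge1$. Let $\mathcal P$ be the set of laws whose density vanishes outside the ball of radius $M$ and is $\alpha$-H\"older on $\R^d$ with constant $M$. The support may be disconnected or have holes. Write $U_x$ for the uniform law on the unit ball centered at $x$, $\bar x$ for the mean of the examples, and $\mathcal W_1$ for the $1$-Wasserstein distance.

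\begin{theorem}[In-context sampling in total variation]\label{thm:population}
There is $C=C(d,\alpha,M)$ for which the following holds. Given $\delta\in(0,1/2)$, put
\[
D=\delta^{-C}\quad\text{if }d=2,\qquad
D=\exp\bigl(C\log^2(1/\delta)\bigr)\quad\text{if }d\ge3 .
\]
There is a transformer of token width $5d+6$, with at most $D$ blocks and $D$ heads per block, such that for every $P\in\mathcal P$ and every $N\ge D$, with probability at least $1-\delta$ over i.i.d.\ examples $x_1,\dots,x_N\sim P$:
\begin{enumerate}
\item[(i)] for an independent reference point drawn from $U_0$,
\[
\TV\bigl(\mathrm{Law}(\widehat z\mid x_1,\dots,x_N),\,P\bigr)\le\delta;
\]
\item[(ii)] at the end of the forward phase, the empirical law of the $y$-registers of the data tokens is within $\delta$ of $U_{\bar x}$ in $\mathcal W_1$.
\end{enumerate}
It consists of one centering block followed by a transformer from Theorem~\ref{thm:inverse} with $s=d-2$.
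\end{theorem}

A sampler that returns one of its examples is at conditional total variation distance $1$ from $P$, so part~(i) excludes copying. The case $d=2$ uses the logarithmic potential $s=0$.

The main difficulty is that the horizon must grow with the accuracy. With $\epsilon=h^2$, the usual bound on the velocity gradient is of order $\log(1/h)$. This would allow the flow to mix the density below the resolution $h$ in bounded time. We show that the \emph{square} of the gradient along a trajectory is controlled by the growth of a weighted local mass. This postpones mixing until times of order $\sqrt{\log(1/h)}$. In the plane, an inequality obtained by integrating over lines postpones it until times of order $\log(1/h)$.

\section{Discussion and Limitations}

\paragraph{Precision.}
As in~\cite{adibi}, we use exact arithmetic and do not bound the weights. Reversal and extrapolation both use large coefficients and would amplify rounding errors.

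\paragraph{Optimality.}
We prove no lower bound on depth or on the number of heads. The rates in Theorem~\ref{thm:population} are not claimed to be minimax, and we do not know whether a polynomial rate holds for $d\ge3$. The depth in that theorem is not logarithmic, because $\epsilon$ must shrink with $\delta$.

\paragraph{Constructed and trained models.}
Our theorems show that a U-shaped energy, a nearly uniform middle layer and correct sampling can occur together in one transformer. They do not show that training finds this transformer.

\appendix
\section*{Technical appendices}

\section{Related Work}\label{app:related}

\paragraph{Transformers as simulators.}
Transformers approximate continuous in-context maps of measures~\cite{furuya} and mean-field dynamics~\cite{biswal}. These general results do not provide polylogarithmic size. For finite automata, Liu et al.~\cite{liu} showed that depth can be much smaller than the number of simulated steps. Their shortcut is algebraic, whereas ours comes from analyticity.

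\paragraph{In-context generation.}
Fu et al.~\cite{fu} prove minimax total variation rates for pretrained diffusion transformers. Their tasks are indexed by a finite-dimensional latent parameter, and the network supplies scores to an external stochastic sampler. Theorem~\ref{thm:population} covers a full H\"older class and uses one forward pass.

\paragraph{EFS and Coulomb flows.}
The recovery theorem of~\cite{efs} is a limit statement in continuous time. Its backward flow starts from the mean-field law, which depends on $P$. We start from the uniform ball and work with a finite sample, a positive step size and a regularized kernel. For the continuum equation, the evolution of the density along trajectories and its convergence to a ball appear in~\cite{bll}. Quantitative mean-field limits on finite time intervals, in Wasserstein distance and modulated energy, are given in~\cite{jqwz}.

\paragraph{Origins of the tools.}
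Dyadic Gauss quadrature is a standard source of exponential sums~\cite{soe}, and obtaining squares from a smooth activation is classical~\cite{pinkus}. Reversibility through momentum comes from~\cite{maclaurin,sander}. Extrapolating a few small steps is the idea of projective integration~\cite{gear}, and interpolation of near-identity orbits is studied in~\cite{gelfreich}. In Appendix~\ref{app:population}, the extraction of a linear strain is in the spirit of~\cite{ks}, the singular weighted functional in that of~\cite{ccf}, and the kernel symmetrization in that of~\cite{melnikov}. We prove the versions that we use.

\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:inverse} and~\ref{thm:energy}}

Let $n=\lceil C_0Q\rceil$ for a large absolute constant $C_0$, so that in particular $2^n\ge\Lambda$. Put
\[
\delta'=\delta e^{-4TL}/\Lambda\le\varrho/8 .
\]
A configuration is a tuple $Y=(X,z)=(y_1,\dots,y_{N+1})$, and $\bF(Y)_i=F(y_i;X)$. We allow complex entries. Then $r\cdot r$ is the bilinear product and $|r|$ is the Hermitian norm. Let $\mathbb T_c=\{Y:\|\operatorname{Im}Y\|\le c\varrho\}$.

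\subsection{Replacing the kernel by a sum of Gaussians}

\begin{lemma}\label{lem:kernel}
There is a sum $\widetilde\kappa(v)=\sum_{l=1}^H\omega_le^{-t_lv}$, with $t_l,\omega_l>0$ and $H\le Cn\log(n\Lambda)$, that has the following property. Let $\widetilde F$ and $\widetilde\bF$ be defined with $\widetilde\kappa$ in place of $\kappa$. Then $\bF$ and $\widetilde\bF$ are holomorphic and $2L$-Lipschitz on $\mathbb T_{10}$, and
\[
\|\bF(Y)-\widetilde\bF(Y)\|\le2^{-n}\qquad\text{for }Y\in\mathbb T_{10},\ \|Y\|\le4R .
\]
\end{lemma}

\begin{proof}
We have $\kappa(v)=\int_0^\infty e^{-tv}\nu(dt)$, where $\nu(dt)=t^{a-1}e^{-\epsilon t}dt/\Gamma(a)$, and $\int e^{\epsilon t/2}d\nu=(2/\epsilon)^a$. Let $b_0=1/(64R^2)$. Take the intervals $[0,b_0],[b_0,2b_0],[2b_0,4b_0],\dots$ up to the first right endpoint $t_*\ge4n/\epsilon$. There are $O(\log(n\Lambda))$ of them.

On each interval use the $n$-point Gauss rule for $\nu$, and let $(t_l,\omega_l)$ list all nodes and weights. A Gauss rule has positive weights, is exact in degree $2n-1$, and does not overestimate the integral of a function whose $2n$-th derivative is nonnegative. Hence $\sum_l\omega_le^{\epsilon t_l/2}\le(2/\epsilon)^a$.

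Let $|\operatorname{Im}r|\le20\varrho$ and $v=r\cdot r$. Then $|v|\le|r|^2$ and
\[
|e^{-tv}|\le e^{-t|r|^2}e^{t\min\{1,\epsilon\}/8}.
\]
So the Jacobian of $r\mapsto re^{-t\,r\cdot r}$ has norm at most $(1+2t|r|^2)|e^{-tv}|\le2e^{\epsilon t/8}$. Integrating or summing in $t$ shows that both pair forces are holomorphic and $L$-Lipschitz in this convex region. This proves the first claim.

Suppose also that $|r|\le8R$. On $[b,2b]$, the Taylor polynomial of $t\mapsto e^{-tv}$ of degree $2n-1$ at the midpoint has error at most
\[
\frac{(b|r|^2/2)^{2n}}{(2n)!}\,e^{-b|r|^2}e^{\epsilon b/4}\le4^{-n}e^{\epsilon b/4}.
\]
On $[0,b_0]$ the error is at most $4^{-n}$. The quadrature errors thus sum to at most $2\cdot4^{-n}(2/\epsilon)^a$. The tail beyond $t_*$ is at most $e^{-3\epsilon t_*/8}(2/\epsilon)^a\le4^{-n}(2/\epsilon)^a$. The forces therefore differ by at most $8R\cdot2L\cdot4^{-n}\le\Lambda4^{-n}\le2^{-n}$.
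\end{proof}

\subsection{One force evaluation in three blocks}

A \emph{program} is a finite list of instructions acting on the registers $(y,m,w)$. An instruction computes $g=\widetilde\bF(Y)$ from the $y$-registers. It then replaces $(y,m,w)$ on each token by a linear function of $(y,m,w,g)$, using one linear map for the data tokens and another for the state token.

\begin{lemma}\label{lem:program}
A program with $J$ instructions is a limit of transformers of depth $3J$, feedforward width $4p$, and at most $\max\{2d,H+1\}$ heads per block. After each instruction, the registers and their derivatives in the reference point converge uniformly over all $N$ and all real inputs in any prescribed ball.
\end{lemma}

\begin{proof}
We use two devices. If $\phi$ is an affine function of a token and $|\phi|\le B_0$, then
\[
\chi\phi=\operatorname{ReLU}(\phi-B_0\xi)-\operatorname{ReLU}(-\phi-B_0\xi),
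\]
and similarly for $\xi\phi$. With $4p$ units, a feedforward layer can thus apply a different affine map to each token type, exactly, on a bounded set. Only keys will read $\zeta$, so the bounds needed here do not depend on $N$.

Next, mark the registers of the attended token with a prime, and note that $\chi+\xi=1$ supplies a constant. A head with logit $\zeta'+\xi'\phi$ and value $\xi'$ returns
\[
\frac{Ne^\phi}{N+Ne^\phi}=\sigma(\phi),
\]
where $\sigma$ is the logistic function. Since $\sigma''(1)\neq0$, one head and an affine correction compute $q_\tau(\phi)$, where
\[
q_\tau(t)=\frac{2\bigl(\sigma(1+\tau t)-\sigma(1)-\tau\sigma'(1)t\bigr)}{\tau^2\sigma''(1)} .
\]
As $\tau\to0$, $q_\tau(t)\to t^2$ in $C^1$ on bounded sets. Each instruction starts with $\bar y,u,\sr,\bar\sr,A$ equal to zero.

\emph{Block 1.} Use $d$ heads to set $\sr=\sum_{k=1}^dq_\tau(y_k)$, summing over the coordinates of $y$. On data tokens only, the feedforward layer also sets $(\bar y,\bar\sr)=(y,\sr)$.

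\emph{Block 2.} Put $(t_0,\omega_0)=(0,-1)$. For $0\le l\le H$, head $l$ has logit
\[
t_l\bigl(2y\cdot\bar y'-\sr\chi'-\bar\sr'\bigr)+\zeta'+B\xi',
\]
which is bilinear in the two tokens. It writes the value $e^B\omega_l(\bar y',-\chi')$ into $(u,A)$. Let $x_i$ and $\sr_i$ be the current $y$- and $\sr$-registers of data token $i$, and let $e_{li}=\exp(-t_l(\sr+\sr_i-2y\cdot x_i))$. The head returns
\[
\omega_l\,\frac{N^{-1}\sum_ie_{li}\,(x_i,-1)}{1+e^{-B}N^{-1}\sum_ie_{li}} .
\]
As $\tau\to0$ and $B\to\infty$, we have $e_{li}\to e^{-t_l|y-x_i|^2}$. After the heads are added, $Ay+u\to\widetilde F(y;X)$.

\emph{Block 3.} Use $2d$ heads to add $\frac14\bigl(q_\tau(A+y_k)-q_\tau(A-y_k)\bigr)$ to each coordinate $u_k$. The feedforward layer makes the affine corrections, applies the instruction with $u$ in place of $g$, and clears $\bar y,u,\sr,\bar\sr,A$.

The keys and values of the state token do not depend on its $y$-register. The computed force is therefore a smooth function of the querying position and the data cloud, and the data tokens never depend on the reference point. This force is built from averages of terms that converge locally in $C^1$. So it converges together with its $y$-derivative, uniformly in $N$ and on bounded sets. The limit $\widetilde F$ and its $y$-derivative are Lipschitz on bounded sets, uniformly in $N$. The claim follows by induction over the instructions.
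\end{proof}

\subsection{Reversal and the depth bound $6K$}\label{app:reverse}

The \emph{reversible routine of length $k$} has a parameter $\beta>0$. It starts from a cloud $X_0$ with $m=0$ and consists of $2k$ instructions:
\begin{center}
\begin{tabular}{lll}
\toprule
Instructions & New $(y,m)$ on data tokens & New $y$ on the state token\\
\midrule
first $k$ & $(y-\eta g+\beta m,\ y)$ & $y$\\
next one & $(m,\ y)$ & $y+\eta g$\\
last $k-1$ & $\bigl((m-y+\eta g)/\beta,\ y\bigr)$ & $y+\eta g$\\
\bottomrule
\end{tabular}
\end{center}
The first line generates clouds $X_1,\dots,X_k$ and leaves $(X_k,X_{k-1})$ in $(y,m)$. The second swaps them. The third maps $(X_j,X_{j+1})$ to $(X_{j-1},X_j)$ exactly. So the state token meets $X_k,\dots,X_1$ in this order. As $\beta\to0$, the routine converges to the recursion \eqref{eq:forward}, \eqref{eq:explicit} with force $\widetilde F$, uniformly in $N$ and on bounded sets. No condition on $\eta$ is needed.

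Take $k=K$. Let $e_j$ and $e'_j$ be the errors in the cloud and in the reference point caused by replacing $F$ with $\widetilde F$. Lemma~\ref{lem:kernel} and its proof give
\[
e_{j+1}\le(1+2\eta L)e_j+\eta2^{-n},\qquad
e'_{j-1}\le(1+\eta L)e'_j+\eta Le_j+\eta2^{-n},
\]
with $e_0=e'_K=0$. All these errors are at most $Te^{4TL}2^{-n}\le\delta'/2$. For small $\beta$, this is a program of $2K$ instructions that follows every iterate within $\delta'$.

\subsection{Skipping steps by extrapolation}

In this subsection $\eta L\le1/4$. Let $G=\mathrm{id}-\eta\bF$. The field $\bF$ is real on real configurations, so $\|\operatorname{Im}\eta\bF(Z)\|\le\frac12\|\operatorname{Im}Z\|$ on $\mathbb T_{10}$. For $Y\in\mathbb T_5$, the map
\begin{equation}\label{eq:picard}
Z\mapsto Y+\eta\bF(Z)
\end{equation}
is therefore a contraction of $\mathbb T_{10}$ with ratio $2\eta L\le1/2$. Its fixed point $G^{-1}Y$ is holomorphic in $Y$ in the interior of $\mathbb T_5$. Since $\bF(0)=0$, it satisfies $\|G^{-1}Y\|\le2\|Y\|$.

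The cloud component of $G$ does not depend on $z$, and we denote it by $GX$. The rules \eqref{eq:forward}, \eqref{eq:explicit} and \eqref{eq:inverse} iterate, respectively,
\[
G_{\rm f}(X,z)=(GX,z),\qquad
G_{\rm b}(X,z)=\bigl(G^{-1}X,\ z+\eta F(z;X)\bigr),\qquad G^{-1}.
\]
A tilde denotes the same map built from $\widetilde\bF$. Let $\Omega_c$ be the open complex $c\varrho$-neighborhood of the real ball $\{\|Y\|\le R\}$. On $\Omega_5$ we have $\|Y\|\le2R$. For $\cG\in\{G,G^{-1},G_{\rm f},G_{\rm b}\}$, Lemma~\ref{lem:kernel} and the contraction property show that $\cG$ and $\widetilde\cG$ are holomorphic and $e^{4\eta L}$-Lipschitz on $\Omega_5$, with
\begin{equation}\label{eq:step}
\|\cG Y-Y\|,\ \|\widetilde\cG Y-Y\|\le4\eta L\|Y\|\le\varrho\Lambda\eta,\qquad
\|\cG Y-\widetilde\cG Y\|\le2\eta2^{-n}.
\end{equation}
Put $k_*=\lfloor1/(22\Lambda\eta)\rfloor$, and write $\Delta Y_i=Y_{i+1}-Y_i$.

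\begin{lemma}\label{lem:extrapolate}
Suppose $k_*\ge n$. Let $Y_0\in\Omega_3$ and $Y_i=\widetilde\cG^{\,i}Y_0$. For $0\le k\le k_*$,
\[
\Bigl\|Y_k-\sum_{j=0}^{n-1}\binom kj\Delta^jY_0\Bigr\|\le2^{-n}.
\]
If $\cG=G$, this also holds for $-k_*\le k<0$.
\end{lemma}

\begin{proof}
By~\eqref{eq:step}, the orbit stays in $\Omega_4$ for $|i|\le2k_*$. Fix $|i|\le k_*$. The closed ball of radius $\varrho$ about $Y_i$ lies in $\Omega_5$.

Let $\phi$ be holomorphic and bounded by $b$ on the concentric ball of radius $\varrho'\le\varrho$, and let $Y$ lie in the ball of radius $\varrho'-\varrho/n$. The function
\[
t\mapsto\phi\bigl(Y+t(\widetilde\cG Y-Y)\bigr)-\phi(Y)
\]
vanishes at $0$ and is bounded by $2b$ for $|t|\le1/(n\Lambda\eta)$. The Schwarz lemma at $t=1$ gives $\|\phi(\widetilde\cG Y)-\phi(Y)\|\le2n\Lambda\eta\,b$. Applying this $n$ times, starting from $\phi(Y)=Y-Y_i$, yields $\|\Delta^nY_i\|\le(2n\Lambda\eta)^n$.

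The remainder in Newton's formula is
\[
\sum_{i=0}^{k-1}\binom{k-1-i}{n-1}\Delta^nY_i\quad(k\ge0),\qquad
-\sum_{i=k}^{-1}\binom{k-1-i}{n-1}\Delta^nY_i\quad(k<0).
\]
In each case the coefficients have one sign and sum to $\binom kn$. Since $|\binom kn|\le(2k_*)^n/n!\le(2ek_*/n)^n$, the remainder is at most $(4ek_*\Lambda\eta)^n\le2^{-n}$.
\end{proof}

The approximant in Lemma~\ref{lem:extrapolate} is a fixed linear combination of $Y_0,\dots,Y_{n-1}$. A program that visits these configurations can accumulate it in $w$. Its last instruction moves the result to $y$ and clears $m$ and $w$.

\subsection{Completion of the proofs}

We divide each phase into $S$ stages, using the same division points in both directions. For a stage of $k$ steps of $\cG$, we give a program whose output is within $7R2^{-n}$ of $\cG^kY$ for every $Y\in\Omega_2$. For $G_{\rm b}$, only real $Y$ are needed.

\paragraph{Small steps: $k_*\ge n$.}
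Here $\eta L\le1/4$ automatically. Use $S=\lceil K/k_*\rceil\le1+44T\Lambda$ stages of length at most $k_*$. Over $k_*$ steps the Lipschitz factor is at most $e^{4k_*\eta L}\le2$. By~\eqref{eq:step}, orbits from $\Omega_2$ stay in $\Omega_3$ during a stage, and $\|\cG^kY-\widetilde\cG^kY\|\le2^{-n}$.

A stage of $G_{\rm f}$ takes $n$ instructions, by Lemma~\ref{lem:extrapolate}. So does a stage of $G^{-1}$: iterate $\widetilde G$ and extrapolate to the index $-k$.

A stage of $G_{\rm b}$ from $(X,z)$ takes $3n$ instructions. First extrapolate the cloud to the index $-n$, leaving $z$ fixed. This gives $X'$ with $\|\widetilde G^nX'-X\|\le2\cdot2^{-n}$. Then run the reversible routine of length $n$ from $X'$. As $\beta\to0$, its second half visits the first $n$ points of the $\widetilde G_{\rm b}$-orbit of $(\widetilde G^nX',z)\in\Omega_3$. Extrapolate this orbit to the index $k$. The perturbed start contributes an error of at most $4\cdot2^{-n}$. Extrapolation, the change of kernel and a sufficiently small $\beta$ each contribute at most $2^{-n}$.

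In all cases the total number of instructions is at most $4nS$.

\paragraph{Large steps: $k_*<n$.}
Now $K<22T\Lambda n$. For rule~\eqref{eq:explicit}, the program of Appendix~\ref{app:reverse} already meets both depth bounds. For rule~\eqref{eq:inverse}, take $S=K$. A forward stage is one instruction. A backward stage stores $Y$ in $m$ and iterates~\eqref{eq:picard} $n$ times from $Z=Y$, with $\widetilde\bF$ in place of $\bF$. By~\eqref{eq:step}, the error of a stage is at most $(2R+1)2^{-n}$. The total number of instructions is $K(n+1)\le44T\Lambda n^2$.

\paragraph{Accumulated error.}
Consider an exact trajectory contained in $\Omega_1$. In both cases $S\le44(1+T\Lambda)n$. By induction over the stages, the computed configuration stays in $\Omega_2$ at the division points, and its error there is at most
\[
2S\cdot7R2^{-n}\cdot e^{8TL}\le616\,\Lambda^2e^{9TL}\,n2^{-n}\le\delta',
\]
provided $C_0$ is large enough. For rule~\eqref{eq:explicit}, choose the shorter of the available programs. Lemmas~\ref{lem:kernel} and~\ref{lem:program} then give Theorem~\ref{thm:main} and the first estimate of Theorem~\ref{thm:inverse}.

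\paragraph{The Jacobian.}
Perturb an admissible reference point by a complex vector of norm less than $\varrho e^{-4TL}$. By the Lipschitz bound, the exact trajectory of $G^{-1}$ stays in $\Omega_1$, so the error bound above still holds. Both the exact output and the output of the program are holomorphic in the perturbation. Cauchy's estimate bounds the difference of their Jacobians by $\delta'e^{4TL}/\varrho\le\delta/8$. Lemma~\ref{lem:program} completes the proof of Theorem~\ref{thm:inverse}.

\paragraph{The energy.}
Let $j_i$ be the division points, with $j_i=i$ for the program of Appendix~\ref{app:reverse}. Let $l_i$ be the layers at which the stages end. By Lemma~\ref{lem:program}, we may take the $y$-registers at these layers within $2\delta'$ of the exact cloud. This is part~(i) of Theorem~\ref{thm:energy}. Since $|\nabla W(r)|\le L|r|$, the two energies differ by at most $16RL\delta'\le\delta/2$.

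At these layers the scratch registers vanish, the constant features agree on all data tokens, and $m,w$ are bounded uniformly in $N$. Store $m$ and $w$ multiplied by a small constant, and compensate in the weights that read them. The prompt and the computation are unchanged. For a small enough constant, the energy of the full vectors is within $\delta/2$ of that of the $y$-registers. This proves~(ii).

Finally, write $F_i=F(x_i;X)$. Then $\nabla_{x_i}E=2F_i/(N-1)$ and $\sum_{i\ne j}|F_i-F_j|^2\le2N\sum_i|F_i|^2$. By Taylor's formula, one forward step lowers $E$ by at least $\frac{\eta(2-\eta L)}{N-1}\sum_i|F_i|^2$. \qed

\section{Proof of Theorem~\ref{thm:population}}\label{app:population}

\subsection{A deterministic statement}

Let $\lambda$ be Lebesgue measure, scaled so that the unit ball $\mathbb B$ has mass one. Densities, convolutions and unlabeled spatial integrals are taken with respect to $\lambda$. Constants $C$ depend only on $d,\alpha,M$. For small $c,h>0$, put
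\[
s=d-2,\quad\epsilon=h^2,\quad\eta=h^{3d+2},\quad\ell=\log\frac1h,\quad
T_0=\begin{cases}c\,\ell,&d=2,\\ c\sqrt\ell,&d\ge3.\end{cases}
\]
Let $\bar\eta=-\log(1-\eta)$, $K=\lceil T_0/\bar\eta\rceil$ and $\bar T=K\bar\eta$. We choose $c$ first and then $h$, so that $1\le T_0\le\bar T\le2T_0\le\ell$. The constants $C$ in the proof of Proposition~\ref{prop:efs} do not depend on $c$.

Let $\Phi$ be the composition of the maps $y\mapsto y-\eta F(y;X^{(j)})$ for $j=0,\dots,K-1$. Rule~\eqref{eq:inverse} outputs $\Phi^{-1}(z^{(K)})$.

\begin{proposition}\label{prop:efs}
There are $c,h_0>0$, depending only on $d,\alpha,M$, such that the following holds for $h\le h_0$. Let $P\in\mathcal P$, and let $\mu_0$ be the empirical law of points with $|x_i|\le M$. If $\mathcal W_1(\mu_0,P)\le h^{d+3}$, then
\[
\TV(\Phi_\#P,U_{\bar x})+\mathcal W_1(\Phi_\#\mu_0,U_{\bar x})\le Ce^{-T_0/4}.
\]
\end{proposition}

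Write $\sk_h(r)=r(|r|^2+h^2)^{-d/2}$ and $\sk=\sk_0$. Direct computation gives
\begin{equation}\label{eq:kernel}
\begin{gathered}
|\nabla^j\sk_h(r)|\le C(|r|+h)^{1-d-j}\ \ (j\le2),\qquad\|\sk_h-\sk\|_{L^1}\le Ch,\\
|\nabla\sk_h(r)-\nabla\sk(r)|\le Ch^2|r|^{-d-2}\ \ (|r|>h).
\end{gathered}
\end{equation}
Also $\operatorname{div}\sk_h=d\,\psi_h$, where $\psi_h=h^2(|r|^2+h^2)^{-d/2-1}$ is a probability density with $\int|r|^\alpha\psi_h\le Ch^\alpha$.

\subsection{Two inequalities for the strain}

Let $\rho$ be a compactly supported probability density with $\rho\le m$, and let $v=\sk*\rho$. Define
\[
\sS(r)=\int_{|z|>r}\nabla\sk(z)\rho(z),\qquad
Z=\int_{|y|>h}\frac{\rho(y)}{|y|^d},\qquad
\mathcal J=\int_{|y|>h}\frac{y\cdot(v(y)-v(0))}{|y|^{d+2}}\rho(y).
\]
The matrix $\nabla\sk(z)=|z|^{-d}(I-d\,zz^\top/|z|^2)$ is even in $z$ and has trace zero. We use the Frobenius norm $|\cdot|$ and its inner product for these matrices. Note that $Z\le1+md\ell$.

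\begin{lemma}\label{lem:strain}
For $\ell\ge1$, with $C$ depending only on $d$ and an upper bound for $m$,
\[
\mathcal J+\frac1{2d}|\sS(h)|^2\le
\begin{cases}C\ell&\text{for all }d\ge2,\\ mZ+C&\text{for }d=2.\end{cases}
\]
\end{lemma}

\begin{proof}
\emph{Any dimension.} Write $v(y)-v(0)=\int(\sk(y-z)-\sk(-z))\rho(z)$. The region $|z|\le2|y|$ contributes $O(|y|)$. Elsewhere the difference of the kernels is $\nabla\sk(z)y+O(|y|^2|z|^{-d-1})$. Since $|\sS(2r)-\sS(r)|\le C$, we obtain
\[
v(y)-v(0)=\sS(|y|)\,y+O(|y|).
\]
For a matrix $\sS$ of trace zero, $|y|^{-d-2}y^\top\sS y=-\frac1d\langle\sS,\nabla\sk(y)\rangle$. Therefore
\[
\mathcal J=-\frac1d\iint_{|z|>|y|>h}\langle\nabla\sk(z),\nabla\sk(y)\rangle\rho(y)\rho(z)+O(Z)
=-\frac1{2d}|\sS(h)|^2+O(\ell).
\]

\emph{The plane: reduction to lines.} The part of $\rho$ in $\{|z|\le h\}$ contributes $O(h)$ to $v$ everywhere, and hence $O(1)$ to $\mathcal J$. Remove this part and divide by $m$. It then suffices to prove
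\begin{equation}\label{eq:sharp}
\mathcal J+\tfrac14|\sS(h)|^2\le Z
\end{equation}
for compactly supported functions $0\le\rho\le1$ that vanish on $\{|z|\le h\}$.

Identify $\R^2$ with $\mathbb C$, so that $y\cdot\sk(r)=\operatorname{Re}(y/r)$, and let $\vartheta=\arg y-\arg z$. The left side of~\eqref{eq:sharp} is the absolutely convergent integral of $\rho(y)\rho(z)$ against
\[
\operatorname{Re}\Bigl[\frac1{\bar y^2z(y-z)}+\frac1{2\bar y^2z^2}\Bigr]
=\frac{(|y|^2-|z|^2)\cos2\vartheta}{2|y|^2|z|^2|y-z|^2}
+\frac{\sin\vartheta\,\sin2\vartheta}{|y|\,|z|\,|y-z|^2}.
\]
The first term on the right is antisymmetric and integrates to zero. Parametrize the pair by the line through it:
\[
y=qe^{i\varphi_0}(1+i\tan\varphi_1),\qquad z=qe^{i\varphi_0}(1+i\tan\varphi_2),
\]
where $q>0$, $\varphi_0\in[0,2\pi)$ and $\varphi_1,\varphi_2\in\mathcal I=(-\pi/2,\pi/2)$. Then $\vartheta=\varphi_1-\varphi_2$ and $|y||z||\sin\vartheta|=q|y-z|$. Ordinary Lebesgue measure transforms by the Blaschke--Petkantschin formula,
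\[
dy\,dz=|y-z|\,|y|^2|z|^2q^{-2}\,d\varphi_1\,d\varphi_2\,dq\,d\varphi_0 .
\]
Write $g_j$ for the value of $\rho$ at the point of the line with angle $\varphi_j$. The left side of~\eqref{eq:sharp} becomes
\begin{equation}\label{eq:lines}
\frac1{\pi^2}\iint\Bigl[\iint_{\mathcal I^2}\sin\bigl(2|\varphi_1-\varphi_2|\bigr)g_1g_2\,d\varphi_1d\varphi_2\Bigr]\frac{dq\,d\varphi_0}q .
\end{equation}

\emph{The plane: one line.} We claim that the bracket is at most $\int_{\mathcal I}2g_1\cos^2\varphi_1\,d\varphi_1$. Put $D_{jk}=g_j(1-g_k)+g_k(1-g_j)$. Since $\int_{\mathcal I}\sin(2|\varphi_1-\varphi_2|)\,d\varphi_2=2\cos^2\varphi_1$, the claim is equivalent to
\begin{equation}\label{eq:cut}
\iint_{\varphi_1<\varphi_2}\sin\bigl(2(\varphi_2-\varphi_1)\bigr)D_{12}\,d\varphi_1d\varphi_2\ge0 .
\end{equation}
For any three angles,
\[
D_{12}+D_{23}-D_{13}=2g_2(1-g_1)(1-g_3)+2(1-g_2)g_1g_3\ge0 .
\]
Integrate this over $\varphi_1<\varphi_2<\varphi_3$ in $\mathcal I$ against the nonnegative weight
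\[
\sin(\varphi_2-\varphi_1)\sin(\varphi_3-\varphi_2)\sin(\varphi_3-\varphi_1).
\]
Collect the three possible positions of the third angle relative to a given pair $\varphi_1<\varphi_2$. The total coefficient of $D_{12}$ is
\[
\sin(\varphi_2-\varphi_1)\int_{\mathcal I}\sin(\varphi-\varphi_1)\sin(\varphi-\varphi_2)\,d\varphi
=\frac\pi4\sin\bigl(2(\varphi_2-\varphi_1)\bigr).
\]
This proves~\eqref{eq:cut}. Finally, $dq\,d\varphi_0/q=dy/|y|^2$ for fixed $\varphi_1$, and $\int_{\mathcal I}2\cos^2\varphi_1\,d\varphi_1=\pi$. So~\eqref{eq:lines} is at most $\pi^{-1}\int\rho(y)|y|^{-2}dy=Z$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:efs}}

Translate so that $\bar x=0$. The mean is conserved because $\nabla W$ is odd. Hence $F(y;X^{(j)})=y-V_j(y)$, where $V_j=N^{-1}\sum_i\sk_h(\cdot-x_i^{(j)})$.

\paragraph{Step 1: interpolation in time.}
For $t=j\bar\eta+\tau$ with $0\le\tau\le\bar\eta$, put
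\[
\gamma_t(y)=e^{-\tau}y+(1-e^{-\tau})V_j(y),\qquad\Phi_t=\gamma_t\circ\Phi_{j\bar\eta},\qquad\Phi_0=\mathrm{id}.
\]
Since $\|\nabla\gamma_t-I\|\le C\eta h^{-d}\le1/2$, these maps are diffeomorphisms, and $\Phi_{\bar T}=\Phi$. They form the flow of the velocity field $b_t=-\mathrm{id}+V_j\circ\gamma_t^{-1}$. Let $\mu_t=(\Phi_t)_\#\mu_0$, and let $\rho_t$ be the density of $(\Phi_t)_\#P$.

Because $|V_j|\le h^{1-d}$, convexity keeps all particles in the ball of radius $h^{-d}$. Each moves by at most $2\eta h^{-d}$ in one step. So~\eqref{eq:kernel} gives
\[
\|V_j-\sk_h*\mu_t\|_{C^1}\le C\eta h^{-2d-1},\qquad
(1+|y|)\bigl(|\nabla V_j(y)|+|\nabla^2V_j(y)|\bigr)\le Ch^{-2d-1}.
\]
Also $|\gamma_t(y)-y|\le\eta h^{-d}(1+|y|)$. By the mean value theorem and the chain rule, $\|V_j\circ\gamma_t^{-1}-V_j\|_{C^1}\le C\eta h^{-3d-1}$. Thus $\|b_t+\mathrm{id}-\sk_h*\mu_t\|_{C^1(\R^d)}\le Ch$.

Define the accumulated strain
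\[
\Sigma(t)=\sup_{x\in\R^d}\int_0^t\|\nabla b_{t'}(\Phi_{t'}x)\|\,dt' .
\]
It is continuous because $\nabla b$ is bounded. Let $t^*$ be the largest time in $[0,\bar T]$ with $\Sigma(t^*)\le\ell/2$. For $t\le t^*$, both $\Phi_t$ and $\Phi_t^{-1}$ are $h^{-1/2}$-Lipschitz, so $\mathcal W_1(\mu_t,\rho_t)\le h^{d+2}$. By~\eqref{eq:kernel},
\begin{equation}\label{eq:velocity}
\|b_t+\mathrm{id}-\sk_h*\rho_t\|_{C^1(\R^d)}\le Ch\qquad(t\le t^*).
\end{equation}

\paragraph{Step 2: an upper bound on the density.}
Let $t\le t^*$. Along a trajectory, \eqref{eq:velocity} gives
\[
\dot\rho=-\rho\operatorname{div}b=d\,\rho\,(1-\psi_h*\rho)+O(h\rho).
\]
We compare $\rho$ with the solution of $\dot\theta=d\,\theta(1-\theta)$ along the same trajectories:
\[
\theta_t(\Phi_tx)=\frac{\rho_0(x)}{\rho_0(x)+(1-\rho_0(x))e^{-dt}} .
\]
We have $0\le\theta_t\le1+Ce^{-dt}$. The right side is an $e^{dt}$-Lipschitz function of $\rho_0(x)\ge0$. So $\theta_t$ is $\alpha$-H\"older with constant $Ce^{dt}h^{-\alpha/2}$, and $\|\psi_h*\theta_t-\theta_t\|_\infty\le Ce^{dt}h^{\alpha/2}$.

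The continuous function $\omega(t)=\|\rho_t-\theta_t\|_\infty$ therefore satisfies
\[
\omega(t)\le C\int_0^t\bigl(\omega(t')+e^{dt'}h^{\alpha/2}\bigr)\,dt'
\]
as long as $\omega\le1$. Gr\"onwall's inequality gives $\omega(t)\le Ce^{Ct}h^{\alpha/2}$. Since $\bar T\le2c\ell$, for small $c$ and $h$ this is at most $h^{\alpha/4}\le e^{-d\bar T}<1$. The bound thus persists up to $t^*$, and
\begin{equation}\label{eq:density}
\rho_t\le m_t:=1+Ce^{-dt}\qquad(t\le t^*).
\end{equation}

\paragraph{Step 3: the accumulated strain stays small.}
Fix $x$. Let $\sS_t$, $Z_t$ and $\mathcal J_t$ be the quantities $\sS(h)$, $Z$ and $\mathcal J$ for the density $\rho_t(\Phi_tx+\cdot)$. By \eqref{eq:kernel}, \eqref{eq:velocity} and~\eqref{eq:density},
\[
\|\nabla b_t(\Phi_tx)\|\le|\sS_t|+C,\qquad\|b_t+\mathrm{id}-\sk*\rho_t\|_\infty\le Ch .
\]
Let $\phi(y)=\frac1d\max\{|y|,h\}^{-d}$ and consider the weighted mass
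\[
\Psi(t)=\int\phi(\Phi_tx'-\Phi_tx)\,P(dx').
\]
By~\eqref{eq:density}, $0\le\Psi\le C\ell$. The function $\phi$ is Lipschitz, with $\nabla\phi=-y|y|^{-d-2}\mathbf 1_{|y|>h}$ off a null set and $\int|\nabla\phi|\le C/h$. Differentiating under the integral gives, for almost every $t\le t^*$,
\[
\dot\Psi=Z_t-\mathcal J_t+O(1).
\]
Lemma~\ref{lem:strain} now yields
\[
\frac1{2d}|\sS_t|^2\le\dot\Psi+C\ell\quad(d\ge3),\qquad
\frac14|\sS_t|^2\le\dot\Psi+C\ell\,(m_t-1)+C\quad(d=2).
\]
Integrate in time, using $\int_0^\infty(m_t-1)\,dt\le C$ and $1\le\bar T\le\ell$. Then $\int_0^{t^*}|\sS_t|^2dt$ is at most $C\ell\bar T$ for $d\ge3$ and at most $C\ell$ for $d=2$. By Cauchy--Schwarz,
\[
\Sigma(t^*)\le C\bar T\sqrt\ell\le Cc\,\ell\quad(d\ge3),\qquad
\Sigma(t^*)\le C\sqrt{\bar T\ell}\le C\sqrt c\,\ell\quad(d=2).
\]
For small $c$, both bounds are below $\ell/4$. By continuity $t^*=\bar T$.

\paragraph{Step 4: convergence to the ball.}
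Let $\mathcal V(t)=\int|y|^2\rho_t$ and $\mathcal V_*=\int_{\mathbb B}|y|^2$. Using~\eqref{eq:velocity}, the oddness of $\sk_h$, and $r\cdot\sk_h(r)\le|r|^{2-d}$, we get
\[
\dot{\mathcal V}\le-2\mathcal V+\iint|y-z|^{2-d}\rho_t(y)\rho_t(z)+Ch(1+\mathcal V).
\]
By the Riesz rearrangement inequality~\cite[Theorem~3.7]{lieb}, the double integral does not decrease when $\rho_t$ is replaced by its symmetric decreasing rearrangement. The potential of such a density is radially nonincreasing. So the integral also does not decrease when each factor in turn is replaced by the density of height $m_t$ on a centered ball. Newton's theorem gives $\sk*\mathbf 1_{\mathbb B}(y)=y$ on $\mathbb B$, and hence $\iint_{\mathbb B\times\mathbb B}|y-z|^{2-d}=2\mathcal V_*$. By scaling, the double integral is at most $2m_t^{1-2/d}\mathcal V_*\le2m_t\mathcal V_*$.

It follows first that $\mathcal V\le C$. Since $h\le e^{-t}$, it then follows that $\dot{\mathcal V}\le-2(\mathcal V-\mathcal V_*)+Ce^{-t}$. So $\mathcal V(\bar T)-\mathcal V_*\le Ce^{-\bar T}$. For $\rho=\rho_{\bar T}$,
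\[
\mathcal V(\bar T)-\mathcal V_*=\int_{\mathbb B}(1-|y|^2)(1-\rho)+\int_{\R^d\setminus\mathbb B}(|y|^2-1)\rho .
\]
Together with~\eqref{eq:density}, this gives $\int_{\mathbb B}(1-|y|^2)(1-\rho)_+\le Ce^{-\bar T}$. Splitting $\mathbb B$ at $1-|y|^2=e^{-\bar T/2}$, we obtain
\[
\TV(\Phi_\#P,U_0)=\int_{\mathbb B}(1-\rho)_+\le Ce^{-\bar T/2}.
\]
Finally, $\mathcal W_1(\rho,U_0)\le\int|y|\,|\rho-\mathbf 1_{\mathbb B}|\le Ce^{-\bar T/4}$ by Cauchy--Schwarz, and $\mathcal W_1(\mu_{\bar T},\rho)\le h^{d+2}$. \qed

\subsection{From the particle system to the transformer}

\paragraph{Construction.}
The centering block has one head, with logit $\zeta'$ and value $y'$. It writes $(\bar x+z)/2$ into $u$, where $z\sim U_0$ is the reference point in the prompt. Its feedforward layer sets $y=2u$ on the state token and clears $u$ everywhere. The reference point now has law $U_{\bar x}$.

In centered coordinates, the particles have norm at most $h^{-d}$, and rule~\eqref{eq:inverse} satisfies
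\[
|z^{(j-1)}|+h^{1-d}\le\frac{|z^{(j)}|+h^{1-d}}{1-\eta}.
\]
So $|z^{(j)}|\le e^{\bar T}(1+h^{1-d})\le2h^{-d}$, and all inputs under consideration are admissible with $R=h^{-d-1}$. For small $h$ we have $\eta L\le1/4$. Apply Theorems~\ref{thm:inverse} and~\ref{thm:energy} with tolerance $h8^{-K}$. The quantities $K,T,\Lambda,Q$ are all at most $h^{-C}$, and hence so are the depth and the number of heads.

\paragraph{Total variation.}
Fix the examples, and view the output $\widehat z$ as a function on the ball $\bar x+\mathbb B$. Each factor of $\Phi$ has Jacobian and inverse Jacobian of norm at most $2$, and second derivative of norm at most $1$. By the chain rule, $\|\nabla\Phi\|,\|\nabla\Phi^{-1}\|\le2^K$ and $\|\nabla^2\Phi\|\le4^K$. So $\Theta=\Phi\circ\widehat z$ satisfies
\[
|\Theta-\mathrm{id}|\le h,\qquad\|\nabla\Theta-I\|\le(2^K+8^K)\,h8^{-K}\le2h .
\]
Thus $\Theta$ is injective on the ball. The law $\Theta_\#U_{\bar x}$ has density at most $(1-2h)^{-d}$ and is supported within distance $1+h$ of $\bar x$. Hence $\TV(\Theta_\#U_{\bar x},U_{\bar x})\le Ch$. Since $\Phi$ is a diffeomorphism,
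\[
\TV(\widehat z_\#U_{\bar x},P)=\TV(\Theta_\#U_{\bar x},\Phi_\#P)\le Ch+\TV(U_{\bar x},\Phi_\#P).
\]
By Proposition~\ref{prop:efs} and Theorem~\ref{thm:energy}(i), both errors in Theorem~\ref{thm:population} are at most $Ce^{-T_0/4}$ whenever $\mathcal W_1(\mu_0,P)\le h^{d+3}$.

\paragraph{Sample size.}
For laws supported in a fixed ball, $\mathbb E\,\mathcal W_1(\mu_0,P)$ is $O(N^{-1/2}\log(1+N))$ when $d=2$ and $O(N^{-1/d})$ when $d\ge3$~\cite[Theorem~1]{fg}. In both cases it is at most $CN^{-1/(d+1)}$. For $N\ge h^{-(d+1)(d+4)}$, Markov's inequality shows that $\mathcal W_1(\mu_0,P)>h^{d+3}$ has probability at most $Ch$.

Take $\ell=C_1\log(1/\delta)$ if $d=2$ and $\ell=C_1\log^2(1/\delta)$ if $d\ge3$, with $C_1=C_1(d,\alpha,M)$ large. Then $h$ is small enough for all the steps above, and the errors and the failure probability are at most $\delta$. The depth, the number of heads and the required sample size are at most $e^{C\ell}$, which is the stated bound $D$. \qed

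\end{document}
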